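# A CONVERSE TO THE GENERALIZED LAGRANGE MULTIPLIER THEOREM FOR ARBITRARY ZERO-ONE STRATEGY SETS WITH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

> Everett's theorem says that a strategy which comes first in the order of a Lagrangian is optimal for the resources it consumes. We prove a converse for random data. Let the strategies be any set of zero-one vectors of length $m$ with at most $d$ ones, where $m$ is large and $\log^9m\le d\le m$. Let the payoff and a fixed number of resources be linear, with independent standard normal coefficients. With probability at least $1-1/m$, at every feasible constraint level, the optimum is found and proved optimal among the first $\exp(O(\sqrt d\log m))$ strategies of a suitable Lagrangian. At this confidence the exponent is best possible up to a constant factor. If adjacent vertices of the convex hull of the strategies differ in at most $\ell$ coordinates, then $\exp(O(\ell\log^4m))$ strategies suffice. This is quasi-polynomial for the bases of every matroid.

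THE MAIN theorem of Everett [1] asks nothing of the set of strategies, but it runs in one direction only. A maximizer of the Lagrangian solves a constrained problem, while most constrained optima may lie in gaps that no multiplier reaches. Nonlinear multipliers close the gaps [2], at the price of a harder maximization. Everett also proposed a remedy that keeps the Lagrangian linear: list the strategies in decreasing order of its value. The same device is used for constrained shortest paths [3], and it is related to the optimality conditions of Larsson and Patriksson [4].

The question is how long this list must be. Polynomial bounds are known for random data when the strategy set is the whole cube $\{0,1\}^m$ [5–10], and there are related results for particular block structures [11, 12]. Their proofs repair a rounded solution by changing variables independently of one another, which a general strategy set does not permit.

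We shall show that for Gaussian data no structure is needed. We obtain a bound valid for every zero-one strategy set and show that the order of its exponent is exact.

## FORMULATION

Let $S\subseteq\{0,1\}^m$ be a set of at least two strategies, with a payoff $H$ and resource functions $C=(C^1,\dots,C^n)$. A constraint level $c\in\mathbb R^n$ is *feasible* if $C(x)\le c$ for some $x\in S$. In that case $H^*(c)$ denotes the largest payoff of such an $x$. For multipliers $\lambda\ge0$, put

$$N(c,\lambda)=\#\{x\in S:\ H(x)-\lambda\cdot C(x)\ge H^*(c)-\lambda\cdot c\},\qquad D(c)=\min_{\lambda\ge0}N(c,\lambda).$$

We call $D(c)$ the *depth* of $c$, for the following reason. List the strategies in decreasing order of $H-\lambda\cdot C$, and keep the best feasible payoff $h$ seen so far. Stop when the next Lagrangian value is less than $h-\lambda\cdot c$. Every unlisted feasible $y$ then satisfies

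$$H(y)\le H(y)-\lambda\cdot C(y)+\lambda\cdot c<h,$$

so $h$ is optimal, whatever the data. This procedure stops after listing $N(c,\lambda)$ strategies. Everett's theorem describes depth one: if $x^*$ is the unique maximizer of a Lagrangian, then $D(C(x^*))=1$.

A converse requires some hypothesis on the data. In Jeroslow's example [13], $S$ is the cube, $H=C^1=2\sum x_i$, and $c=m$ is odd. Every strategy with more than $m/2$ ones is counted when $\lambda\le1$, and every other strategy when $\lambda\ge1$. Thus $D(c)\ge2^{m-1}$.

We say that the data are *Gaussian* if $H,C^1,\dots,C^n$ are linear and their $(n+1)m$ coefficients are independent standard normal variables. This is the model studied for the cube in [9].

The *width* of a finite set $F\subset\mathbb R^m$ is $\omega(F)=\mathbb E\max_{y\in F}g\cdot y$, where $g$ is a standard normal vector. Write $\omega=\omega(S)$, and let $c_-$ be the vector with entries $\max(-c^k,0)$. The norm $|\cdot|$ is Euclidean and logarithms are natural. Throughout, $n\ge1$ is fixed and $m$ is sufficiently large in terms of $n$. The letter $K$ denotes constants that depend only on $n$ and may change from line to line.

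## MAIN THEOREM AND ITS IMPLICATIONS

**THEOREM 1.**

1. *$S\subseteq\{0,1\}^m$ is any set whose members have at most $d$ ones, where $\log^9m\le d\le m$.*

2. *The data are Gaussian.*

→ 3. *With probability at least $1-1/m$, every feasible $c$ satisfies*

$$D(c)\le\exp\big(K\sqrt d\,\log m\big).$$

→ 4. *Fix $c$ with $|c_-|\le\omega/2$, fix $\epsilon\in[1/m,1/2]$, and put $\lambda=c_-/\sqrt{\omega^2-|c_-|^2}$. With probability at least $1-\epsilon$, either $c$ is infeasible or*

$$N(c,\lambda)\le\exp\Big(K\sqrt{d\,\log m\,\log(1/\epsilon)}\Big).$$

### Discussion

The set $S$ may have $m^{\Theta(d)}$ members, and conclusion 3 replaces $d$ by $\sqrt d$ in this exponent. For instance, the complete graph on an even number $v$ of vertices has $v^{\Theta(v)}$ perfect matchings. With probability tending to one, lists of length $v^{O(\sqrt v)}$ settle all constraint levels at once.

The multipliers in conclusion 4 do not depend on the data. Nevertheless, on the worst sets $S$, multipliers chosen with full knowledge of the data improve only the constant $K$. This is Theorem 3 below.

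### Relation to Earlier Results

The closest work concerns $S=\{0,1\}^m$. Lueker [5] and Dyer and Frieze [7] bounded the duality gap for uniform data, and Goldberg and Marchetti-Spaccamela [6] and Dyer and Frieze turned such bounds into enumeration algorithms. Dey, Dubey and Molinaro [8] bounded the quantity $N(c,\lambda)$, at the dual optimal $\lambda$, by a polynomial in $m$ with good probability. Borst, Dadush, Huiberts and Tiwari [9] treated Gaussian data. Borst, Dadush and Mikulincer [10] extended the class of distributions and raised the probability to $1-1/\mathrm{poly}(m)$.

For a fixed constraint level on the cube, those polynomial bounds remain better than ours. The advance here is to arbitrary $S$, for which we know of no earlier nontrivial bound on the depth.

Smoothed analysis also treats arbitrary $S$, but answers other questions. It bounds the number of efficient strategies [14], without locating them in a Lagrangian order. It also converts a pseudopolynomial algorithm for the constrained problem, when one is available, into one that is fast on random data [15].

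## PROOF OF MAIN THEOREM

The idea is that the Lagrangian determines the head of the list but leaves $n$ Gaussian directions unused. If the head is long, its image in those directions is extremely dense in a large ball. A member of the head then dominates any suitably placed point that lies further down the list.

Put $L=\log m$ and $A=5n+10$. We use the following standard facts [16], in which $g$ is standard normal.

**Concentration.** If $|y|\le b$ for all $y\in F$, then $\max_Fg\cdot y$ is within $b\sqrt{2s}$ of $\omega(F)$ with probability at least $1-2e^{-s}$. In dimension $k$, we have $\Pr(|g|>\sqrt k+\sqrt{2s})\le e^{-s}$.

**Sudakov's inequality.** If distinct points of $F$ are at distance at least $\sqrt r$, then $\log|F|\le K\omega(F)^2/r$.

In Lemmas 2–5, $G$ is a matrix of independent standard normal entries with $m$ columns and at most $n+1$ rows.

### Hitting a Target

The first two lemmas are standard in spirit. The second is the estimate for a single direction that underlies Milman's approach to Dvoretzky's theorem [17].

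**LEMMA 1.** *Every nonempty $F\subseteq\{0,1\}^m$ satisfies $\log|F|\le K\omega(F)\sqrt L$.*

*Proof.* Assume $|F|\ge2$. Take a maximal subset with mutual Hamming distances greater than $r>0$. The Hamming balls of radius $r$ about its members cover $F$, and each has at most $(m+1)^r$ points. By Sudakov's inequality,

$$\log|F|\le K\omega(F)^2/r+r\log(m+1).$$

Take $r=\omega(F)/\sqrt L$. ∎

**LEMMA 2.** *Let $F\subset\mathbb R^m$ be finite, with $|y|\le b$ on $F$. Let $u$ be a fixed unit vector, and let $\hat y$ maximize $u\cdot Gy$ over $F$. For $s\ge1$, with probability at least $1-3e^{-s}$,*

$$|G\hat y-\omega(F)u|\le K_1b\sqrt s,$$

*where $K_1$ depends only on $n$.*

*Proof.* Concentration controls the component along $u$. The point $\hat y$ depends only on $u^{\mathsf T}G$. Given that row, the component of $G\hat y$ orthogonal to $u$ is $|\hat y|$ times a standard normal vector of dimension at most $n$. ∎

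The next lemma uses a subset of the right width to aim at a prescribed distance.

**LEMMA 3.** *Let $F\subset\mathbb R^m$ be finite, with $|y|\le b$ on $F$, and let $\Omega\ge b>0$. Suppose every $M$-point subset of $F$ has width at least $\Omega$. Assign to each $y\in F$ a fixed target $t_y$ with $|t_y|\le\Omega$. Put $Q=(3\Omega/b)^{n+1}$ and suppose $|F|\ge MQ$. For $s\ge1$, with probability at least $1-6e^{-s}$, at least $|F|/(4MQ)$ points satisfy*

$$|Gy-t_y|\le(K_1+2)b\sqrt s.$$

*Proof.* Cover the ball of radius $\Omega$ by at most $Q$ balls of radius $b$ centered in it. One of these, with center $t$, contains the targets of at least $|F|/Q$ points. From those points form $\lfloor|F|/(MQ)\rfloor$ disjoint groups of size $M$.

Build a group up one point at a time. Its width starts at zero and ends at a value of at least $\Omega\ge|t|$. Adding $y$ to a set that contains $y'$ raises the width by at most

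$$\mathbb E\,(g\cdot(y-y'))_+\le2b/\sqrt{2\pi}<b.$$

Hence the group has a subset whose width lies between $|t|$ and $|t|+b$.

Apply Lemma 2 to this subset with $u=t/|t|$, or with any $u$ if $t=0$. Except with probability $3e^{-s}$, the group contains a point satisfying the asserted inequality. By Markov's inequality, at least half of the groups do so, except with probability $6e^{-s}$. ∎

### Filling a Ball

Say that a set *fills* a ball if every point of the ball is within $m^{-2}$ of the set. We reach this precision by revealing $G$ in independent pieces of decreasing variance and aiming again after each piece.

**LEMMA 4.** *Let $y_0\in\{0,1\}^m$, and let $F\subseteq\{0,1\}^m$ lie within Euclidean distance $b$ of $y_0$. Let $1\le b\le\sqrt m$ and $1\le R\le m^2$. Suppose, for a sufficiently large $K$, that either*

*(i) $\log|F|\ge K(R\sqrt L+bL^2)$; or*

*(ii) the mutual Hamming distances in $F$ are at least $r$, where $0<r\le b^2$, and $\log|F|\ge K(R^2+b^2L^2)/r$.*

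*Then, with probability at least $1-m^{-A}$, the set $GF$ fills the ball of radius $R$ about $Gy_0$.*

*Proof.* Put $J=\lceil10L\rceil$. Choose positive $\sigma_1,\dots,\sigma_J$ with $\sigma_{j+1}=\sigma_j/2$ and $\sum\sigma_j^2=1$. Then $\sigma_1\ge1/2$ and $\sigma_J\le m^{-6}$. We may write $G=\sum_j\sigma_jG_j$, where the $G_j$ are independent standard normal matrices. Put

$$s=(A+5n+7)L,\qquad\beta=(K_1+2)b\sqrt s.$$

Fix $t$ with $|t|\le R$. We construct sets $F=F_0\supseteq F_1\supseteq\dots\supseteq F_J$, with $F_j$ determined by $G_1,\dots,G_j$, such that

$$\Big|t-\sum_{i\le j}\sigma_iG_i(y-y_0)\Big|\le\sigma_j\beta\qquad(y\in F_j,\ j\ge1).\tag{1}$$

At stage $j$, condition on the earlier matrices. Apply Lemma 3 to $G_j$ and $F_{j-1}-y_0$, with targets

$$t_y=\sigma_j^{-1}\Big(t-\sum_{i<j}\sigma_iG_i(y-y_0)\Big).$$

We may take $\Omega=2R+b$ at the first stage and, by (1), $\Omega=2\beta$ afterwards. Let $F_j$ consist of the points that the lemma supplies.

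Each stage divides the size of the set by at most $4MQ$, and $\log(4Q)\le KL$. In case (i), Lemma 1 permits $\log M\le K\Omega\sqrt L$. The sum of $\log(4MQ)$ over the stages is then at most $K(R\sqrt L+bL^2)$. In case (ii), Sudakov's inequality permits $\log M\le K\Omega^2/r$, and the sum is at most $K(R^2+b^2L^2)/r$.

Thus, under either hypothesis, the size requirement of Lemma 3 holds at every stage and $F_J$ is nonempty. Except with probability $6Je^{-s}$, some $y\in F$ has

$$|t-G(y-y_0)|\le\sigma_J\beta\le m^{-3}.$$

Take a union bound over an $m^{-3}$-net of the ball, which needs at most $(3m^5)^{n+1}$ points. The total failure probability is at most $m^{-A}$. ∎

Let $\eta(R)=\Pr(\sqrt d\,|g|>R)$, where $g$ is standard normal in dimension $n+1$.

**LEMMA 5.** *Under hypothesis 1 of Theorem 1, let $F\subseteq S$ and $\sqrt d\le R\le\sqrt d\,L$. If $\log|F|\ge KR\sqrt L$ for a sufficiently large $K$, then $GF$ fills the ball of radius $R$ about the origin, except with probability $m^{-A}+\eta(R)$.*

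*Proof.* Put $r=d/L^3$, and take a maximal subset $F'\subseteq F$ with mutual Hamming distances greater than $r$.

Suppose $|F'|\ge|F|^{1/2}$. Apply Lemma 4(ii) to $F'$, with $y_0=0$ and $b=\sqrt d$. Its hypothesis holds because $d\ge L^9$ gives

$$(R^2+dL^2)/r\le2L^5\le2\sqrt{dL}\le2R\sqrt L.$$

Otherwise, the Hamming ball of radius $r$ about some $y_0\in F'$ contains at least $|F|^{1/2}$ points of $F$. Apply Lemma 4(i) to those points, with $b=\sqrt r$ and radius $2R$. Its hypothesis holds because $bL^2=\sqrt{dL}\le R\sqrt L$. The filled ball contains the required one unless $|Gy_0|>R$, which has probability at most $\eta(R)$. ∎

### Separation Within the List

We next show that the values cannot pile up just below a given place in the list. The change of variables is a continuous form of Ta-Shma's proof of the isolation lemma [18]. Related gap estimates appear in [15].

**LEMMA 6.** *Let $w\in\mathbb R^m$ be standard normal, let $1\le N\le|S|$, and let $\tau$ be the $N$th largest value of $w\cdot x$ on $S$. With probability at least $1-m^{-A}$, fewer than $m^{A+1}N$ strategies satisfy $w\cdot x\ge\tau-1/m$.*

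*Proof.* For fixed $x\in S$, put $w'=w+(2/m)(2x-\mathbf1)$. For every other $y\in S$,

$$w'\cdot(x-y)\ge w\cdot(x-y)+2/m.$$

Suppose $w\cdot x\ge\tau-1/m$. Any $y\ne x$ with $w'\cdot y\ge w'\cdot x$ then has $w\cdot y>\tau$. There are fewer than $N$ such $y$, so $x$ is among the first $N$ strategies for $w'$.

When $\|w\|_1\le2m$, the normal density at $w$ is at most $e^{4+2/m}\le e^6$ times its value at $w'$. Changing variables gives

$$\Pr\big(w\cdot x\ge\tau-1/m,\ \|w\|_1\le2m\big)\le e^6\Pr(x\text{ is among the first }N\text{ for }w).$$

The right sides sum over $x$ to $e^6N$. Now use Markov's inequality and $\Pr(\|w\|_1>2m)\le e^{-m/2}$. ∎

### Domination

Let $W$ be the standard normal matrix defined by $Wx=(H(x),-C(x))$, with coordinates numbered $0,\dots,n$. Call $p\in\mathbb R^{n+1}$ *undominated* if no $Wx$, $x\in S$, exceeds it strictly in every coordinate. For feasible $c$, the point

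$$p_c=(H^*(c),-c)$$

is undominated, and so is every $p\ge p_c$.

For a unit vector $\theta\ge0$, put

$$\mathcal N(\theta,p)=\#\{x\in S:\theta\cdot Wx\ge\theta\cdot p\}.$$

If $\theta^0>0$, then $\mathcal N(\theta,p_c)=N(c,\lambda)$ with $\lambda^k=\theta^k/\theta^0$. A sufficiently small change of $\theta$ cannot increase $\mathcal N$, because $S$ is finite. Therefore

$$D(c)\le\mathcal N(\theta,p_c)\quad\text{for every unit }\theta\ge0.\tag{2}$$

Fix $\theta$, and let $\pi$ be the orthogonal projection onto $\theta^\perp$. The vector $w=W^{\mathsf T}\theta$ is standard normal. In an orthonormal basis of $\theta^\perp$, the matrix $G=\pi W$ is standard normal and independent of $w$.

**LEMMA 7.** *Let $F$ consist of the first $N\le|S|$ strategies for $w$. Outside an event of probability $m^{-A}$, the following holds. If $GF$ fills a ball with center $a$ and radius $R$, then every undominated $p$ with $|\pi p-a|\le R-1$ satisfies $\mathcal N(\theta,p)<m^{A+1}N$.*

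*Proof.* Assume the conclusion of Lemma 6. If $\mathcal N(\theta,p)\ge m^{A+1}N$, then $\theta\cdot p<\tau-1/m$. The point $p'=p+2m^{-2}\mathbf1$ therefore satisfies $\theta\cdot p'<\tau$ and $|\pi p'-a|\le R$.

Choose $y\in F$ with $|Gy-\pi p'|\le m^{-2}$. Since $\theta\cdot Wy\ge\tau$, we can write

$$Wy=p'+\alpha\theta+e,\qquad\alpha>0,\quad|e|\le m^{-2}.$$

As $\theta\ge0$, this exceeds $p$ in every coordinate, a contradiction. ∎

Take $N=\lceil\exp(KR\sqrt L)\rceil$. Condition on $w$, which fixes $F$, and combine Lemmas 5 and 7. For fixed $\theta$ and $\sqrt d\le R\le\sqrt d\,L$, except with probability $2m^{-A}+\eta(R)$,

$$\mathcal N(\theta,p)\le\exp(KR\sqrt L)\quad\text{for all undominated }p\text{ with }|\pi p|\le R-1.\tag{3}$$

The factor $m^{A+1}$ has been absorbed into $K$. If $|S|<N$, then (3) is immediate.

### All Constraint Levels

Round the coordinates of each nonnegative unit vector down to multiples of $m^{-5}$, and normalize. This produces a set $\Theta$ of at most $(m^5+1)^{n+1}$ directions. Every unit $\bar\theta\ge0$ is within $m^{-4}$ of a member of $\Theta$ that vanishes wherever $\bar\theta$ does.

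Take $R=K\sqrt{dL}$, with $K$ so large that $\eta(R)\le m^{-A}$. We may assume that $S$ itself is large enough for Lemma 5, since otherwise $D(c)\le|S|$ proves conclusion 3. With probability at least $1-1/m$, the following all hold:

- Statement (3) holds for every $\theta\in\Theta$.
- Every column of $W$ has norm at most $m$, so $|Wx|\le m^2$ on $S$.
- Some $Wx$ is strictly positive, by Lemma 5 with $G=W$ and $F=S$.

Let $c$ be feasible, and let $p$ be the positive part of $p_c$. It is undominated, and hence nonzero by the third property. Since $p_c\le Wx$ for an optimal $x$, we also have $|p|\le m^2$.

Choose $\theta\in\Theta$ approximating $p/|p|$ as above. Then $|\pi p|\le m^{-2}$ and $\theta\cdot p=\theta\cdot p_c$. Statements (2) and (3) give conclusion 3.

### One Constraint Level

Put $s=\log(20/\epsilon)$ and $\beta=K_1\sqrt{ds}$. If $\omega\le4\sqrt n\,\beta$, then Lemma 1 bounds $|S|$ by the quantity in conclusion 4. Assume therefore that $\omega>4\sqrt n\,\beta$.

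For $|v|\le3\omega/4$, write

$$z(v)=\big(\sqrt{\omega^2-|v|^2},\,v\big).$$

On this ball the first coordinate $z^0$ has Lipschitz constant at most $2$. Take $v=c_-$, $v'=v+\beta\mathbf1$ and $\theta=z(v)/\omega$. Then $|v'|\le3\omega/4$ and $\theta^0\ge1/2$, and $\theta$ corresponds to the multipliers in conclusion 4.

Apply Lemma 2 to $S$ in the directions $z(v')/\omega$ and $\theta$. Except with probability $6e^{-s}$, there is $y\in S$ with $|Wy-z(v')|\le\beta$, and also $\max_S\theta\cdot Wx\le\omega+\beta$. This $y$ has $-C(y)\ge v\ge-c$, so it is feasible. Consequently

$$H^*(c)\ge z^0(v)-(2\sqrt n+1)\beta.$$

The point $p=(H^*(c),v)\ge p_c$ is undominated. Because $\theta^k=0$ whenever $c^k\ge0$, we have

$$\omega+\theta^0\big(H^*(c)-z^0(v)\big)=\theta\cdot p=\theta\cdot p_c\le\omega+\beta.$$

Hence $H^*(c)\le z^0(v)+2\beta$. The two bounds on $H^*(c)$ give

$$|\pi p|\le|p-z(v)|\le(2\sqrt n+2)\beta.$$

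Apply (3) with $R=K\sqrt{ds}$, where $K$ is large enough that $R-1\ge(2\sqrt n+2)\beta$ and $\eta(R)\le e^{-s}$. This bounds $\mathcal N(\theta,p)=N(c,\lambda)$ as asserted. The failure probability is at most $7e^{-s}+2m^{-A}\le\epsilon$, and Theorem 1 is proved. ∎

## THE EDGE THEOREM

**THEOREM 2.**

1. *$S\subseteq\{0,1\}^m$, and adjacent vertices of its convex hull differ in at most $\ell$ coordinates, where $1\le\ell\le m$.*

2. *The data are Gaussian.*

→ 3. *With probability at least $1-1/m$, every feasible $c$ satisfies $D(c)\le\exp(K\ell\log^4m)$.*

For the bases of any matroid, $\ell=2$ [19]. The same holds for cell problems in which one alternative is selected from each cell, whatever the sizes of the cells.

The proof rests on the fact that short edges keep the head of the list near its first member.

**LEMMA 8.** *Under hypothesis 1 of Theorem 2, let $w$ take distinct values on $S$, with maximizer $x^*$. The first $N$ strategies lie within Hamming distance $\ell\log_2N$ of $x^*$.*

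*Proof.* We show by induction on $j$, for all such sets $S$, that if $y$ is at distance greater than $(j-1)\ell$ from $x^*$, then at least $2^j$ strategies have value at least $w\cdot y$. The case $j=1$ is clear.

Suppose the distance exceeds $j\ell$. Fixing coordinates gives a face of the convex hull, so it preserves hypothesis 1. Fix all coordinates on which $x^*$ and $y$ agree. In this face, $y$ has a neighbor $y'$ of greater value. Choose a coordinate $i$ with $y'_i\ne y_i$, so that $y'_i=x_i^*$.

The subface $x_i=x_i^*$ contains $x^*$ and $y'$, at distance greater than $(j-1)\ell$. By induction it contains $2^j$ strategies of value at least $w\cdot y'>w\cdot y$.

Let $x'$ be the maximizer in the other subface, $x_i=y_i$. Changing $w_i$ until $x'$ ties with $x^*$ makes these the only two maximizers, so they are adjacent. Hence $x'$ and $y$ are at distance greater than $(j-1)\ell$, and this subface supplies another $2^j$ strategies. ∎

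*Proof of Theorem 2.* Fix $\theta\in\Theta$, define $w$, $G$ and $\pi$ as before, and let $x^*$ maximize $w\cdot x$. Let $E_\theta$ be the set of strategies whose values are within $1/m$ of the maximum.

By Lemma 6 with $N=1$, we have $|E_\theta|<m^{A+1}$, except with probability $m^{-A}$. Lemma 8 then places $E_\theta$ within Hamming distance $K\ell L$ of $x^*$. Condition on $w$ and take a union bound. For $R=K\sqrt\ell\,L$, except with a further probability $m^{-A}$,

$$|G(y-x^*)|\le R-2\qquad(y\in E_\theta).\tag{4}$$

Put $k=K'\ell L^4$ and $N=\lceil e^k\rceil$, where $K'$ is a large constant. We may assume $N\le|S|$. By Lemma 8, the first $N$ strategies lie within Euclidean distance $b=\min(\sqrt{2\ell k},\sqrt m)$ of $x^*$. For $K'$ large enough, they satisfy hypothesis (i) of Lemma 4. Lemmas 4 and 7 show that, except with probability $2m^{-A}$,

$$\mathcal N(\theta,p)<m^{A+1}N\quad\text{for all undominated }p\text{ with }|\pi p-Gx^*|\le R-1.\tag{5}$$

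With probability at least $1-1/m$, statements (4) and (5) hold for every $\theta\in\Theta$, and $|Wx|\le m^2$ on $S$. Assume this.

For feasible $c$, the point $p_c$ belongs to the closed convex set $P=\operatorname{conv}(WS)-\mathbb R_+^{n+1}$. Let $\delta$ be its distance from the boundary of $P$. Moving in the payoff direction shows that $\delta\le2m^2$. A nearest boundary point has the form $p_c+\delta\bar\theta$, where $\bar\theta\ge0$ is a unit outer normal at that point.

Choose $\bar p\in\operatorname{conv}(WS)$ with $\bar p\ge p_c+\delta\bar\theta$. Since $\bar\theta$ is an outer normal, $\bar\theta\cdot\bar p=\bar\theta\cdot p_c+\delta$. For the same reason, $\bar p$ is a convex combination of images of strategies that maximize $\bar\theta\cdot Wx$.

Put $p=\bar p-\delta\bar\theta$. Then $p\ge p_c$ and $\bar\theta\cdot p=\bar\theta\cdot p_c$. Thus $p$ is undominated and agrees with $p_c$ on the support of $\bar\theta$.

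Choose $\theta\in\Theta$ approximating $\bar\theta$ and vanishing outside that support. Every maximizer for $\bar\theta$ lies in $E_\theta$, since the two directions give each strategy values differing by at most $m^{-2}$. By (4),

$$|\pi p-Gx^*|\le R-2+\delta m^{-4}\le R-1.$$

Also $\theta\cdot p=\theta\cdot p_c$. Statements (2) and (5) finish the proof. ∎

## ADDITIONAL REMARKS AND COMPUTATION

### Producing the Whole Envelope

The directions in $\Theta$ depend neither on $S$ nor on the data. The proofs show that, with the stated probability, the heads of these $m^{O(n)}$ lists together contain an optimum for every feasible $c$.

Lawler's procedure [20] produces the first $N$ members of a list by $O(mN)$ linear maximizations over $S$, with variables fixed by means of large coefficients. Thus, for Gaussian data, a routine that maximizes linear functions over $S$ suffices to produce the entire envelope of optimum payoff against resources, gaps included. The number of calls obeys the bound in conclusion 3 of Theorem 1 or Theorem 2, with a larger $K$.

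### Other Means and Variances

Suppose all strategies have the same number of ones, as spanning trees and perfect matchings do. Adding a constant to all coefficients of one function then merely translates that function. Multiplying a function by a positive constant merely rescales the multipliers. Conclusion 3 of both theorems therefore holds for such sets when each of $H,C^1,\dots,C^n$ has its own mean and positive variance.

## EXAMPLE

A single long edge, combined with a small cell problem, shows that Theorem 1 is sharp.

**THEOREM 3.** *There are constants $\kappa,\epsilon_0>0$, depending only on $n$, with the following property. Let $\log^9m\le d\le m$ and $1/m\le\epsilon\le\epsilon_0$. There are a set $S$ as in Theorem 1 and a level $c\ge0$ such that, for Gaussian data, with probability greater than $\epsilon$, the level $c$ is feasible and*

$$D(c)\ge\exp\Big(\kappa\sqrt{d\,\log m\,\log(1/\epsilon)}\Big).$$

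*Proof.* For a small constant $\gamma\in(0,1)$, put

$$\nu=\Big\lceil\gamma\sqrt{d\log(1/\epsilon)/L}\,\Big\rceil,\qquad q=\lfloor m/(2\nu)\rfloor,\qquad\rho=4\nu\sqrt L.$$

Then $\nu\to\infty$, $\nu\le\sqrt d+1$ and $q\ge m^{1/3}$. Choose $\nu$ disjoint cells of $q$ coordinates each, and a further block $B$ of $\lfloor d/2\rfloor$ coordinates. A strategy selects one coordinate from every cell, together with either all of $B$ or none of it. Take $c=\rho\mathbf1$.

Put $a=1/(2\sqrt n)$. With probability tending to one, the columns of $W$ in the cells have three properties.

(a) Every column has norm at most $4\sqrt L$.

(b) The strategy $z$ of greatest payoff among those omitting $B$ has $|C(z)|\le\sqrt{\nu L}$.

(c) Every cell has at least $\sqrt q$ columns whose coordinate $0$ is nonnegative and whose other coordinates are at least $a\sqrt{\log q}$.

Property (a) follows from the normal tail bound. Property (b) holds because $z$ is independent of the resources, so $C(z)$ is normal with covariance $\nu I$. Property (c) follows from Chernoff's inequality, since each column qualifies with probability $q^{-1/8-o(1)}$.

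The vector $u=W\mathbf1_B$ is independent of these columns and has covariance $\lfloor d/2\rfloor I$. Put $\zeta=a/30$ and $K_0=(4\sqrt n+2)/\zeta$. Let $U$ be the event

$$K_0\rho\le u^0\le(K_0+1)\rho,\qquad-4\rho\le u^k\le-3\rho\quad(k=1,\dots,n).$$

If $\rho\ge\sqrt d$, integration of the normal density gives $\Pr(U)\ge\exp(-K\rho^2/d)$. Moreover,

$$16\gamma^2\log(1/\epsilon)\le\rho^2/d\le64\gamma^2\log(1/\epsilon).$$

Choose $\gamma$ so that $64K\gamma^2\le1/2$, and then $\epsilon_0\le1/4$ so that $\rho\ge\sqrt d$. We obtain $\Pr(U)\ge\sqrt\epsilon\ge2\epsilon$. Hence $U$ and (a)–(c) hold together with probability greater than $\epsilon$.

On this event the cells contribute a vector of norm at most $\rho$ to each $Wx$. The feasible strategies are therefore exactly those that omit $B$, and $z$ is optimal. Let $\theta\ge0$ be any unit vector.

If $\theta^0\ge\zeta$, then $\theta\cdot u\ge2\rho$. All $q^\nu$ strategies containing $B$ have value at least $\rho\ge\theta\cdot Wz$.

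If $\theta^0<\zeta$, then $\sum_{k\ge1}\theta^k\ge1/2$. By (a) and (b),

$$\theta\cdot Wz\le\zeta\rho+\sqrt{\nu L}\le a\rho/15.$$

At least $q^{\nu/2}$ strategies use only the columns in (c), and each has value at least

$$\tfrac12a\nu\sqrt{L/3}=a\rho/(8\sqrt3)>a\rho/15.$$

In either case at least $q^{\nu/2}\ge e^{\nu L/6}$ strategies have value at least $\theta\cdot Wz\ge\theta\cdot p_c$. The theorem follows with $\kappa=\gamma/6$. ∎

The example also shows that arbitrary means cannot be allowed. Take $\log^9m\le d\le\sqrt m$ and $\nu=\lfloor d/2\rfloor$, and give the coefficients in $B$ means that center $u$ in the box defining $U$. Then $\Pr(U)\to1$, and the depth is $m^{\Omega(d)}$ with probability tending to one.

## SUMMARY

For Gaussian data and a fixed number of resources, Everett's theorem has a converse on every zero-one strategy set. When the strategies have at most $d$ ones, with $\log^9m\le d\le m$, all constraint levels are settled within depth $\exp(O(\sqrt d\log m))$, with probability at least $1-1/m$. For a fixed level with $|c_-|\le\omega/2$ and failure probability $\epsilon\in[1/m,\epsilon_0]$, the worst-case logarithm of the depth has exact order $\sqrt{d\log m\log(1/\epsilon)}$. Sets with edges of bounded length have quasi-polynomial depth.

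Two questions remain. We have not shown that the depth is polynomial for every matroid. Nor have we decided whether $\exp(O(\sqrt{d\log m}))$ suffices for all levels simultaneously when a constant failure probability is allowed.
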